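\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ud}{\,\mathrm{d}}
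\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}

\title{Convergence of the Backward Deep BSDE Method for Optimal Stopping\\ with Unconstrained Networks: A Sharp Threshold for the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward deep BSDE method prices American and Bermudan options by minimizing the variance of a simulated initial value. With early exercise, a vanishing loss is compatible with a wrong price, because the hedge may become very large on rare events. We prove that the method nevertheless converges, with no bound or regularity condition on the networks, and we find the power of the time step $h$ at which the loss becomes reliable. For every $\eta>0$: 1. a loss below $h^{1/2+\eta}$ forces the price, the exercise rule and the hedge to be nearly correct; 2. the minimal loss is at most $h^{1-\eta}$; 3. a loss of order $\sqrt{h\log(1/h)}$ can come with any price above the true one. The corresponding threshold for the number of simulated paths is $h^{-1/2}$. The proof rests on a rigidity property of discrete stochastic integrals whose integrands depend only on the current state. It fails for networks with one scalar of memory.
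\end{abstract}

\section{Introduction}\label{sec:intro}

Pricing an American or Bermudan option on many assets is a high-dimensional optimal stopping problem. Wang \emph{et al.} \cite{wang} adapted the deep solver of \cite{HJE} for backward stochastic differential equations (BSDEs) to this problem. Their method represents the hedge by neural networks, runs the value backward along each path, takes a maximum with the payoff at each exercise date, and minimizes the variance of the resulting initial value $Y_0^\pi$. Gao, Gao, Hu and Zhu \cite{GGHZ} proved that, without early exercise and for drivers with small Lipschitz constants, the squared error is at most $C(h+\Var(Y_0^\pi))$. They left convergence for optimal stopping open; see also \cite{HO}.

There is a real obstruction. A hedge can spend a fixed amount of money on a claim that pays a huge sum on a rare event. This raises $Y_0^\pi$ by a constant on most paths, and on the rare event the maximum hides the discrepancy. One can exclude such behavior by assuming that the hedges are uniformly integrable \cite{SZH}. The algorithm, however, imposes no such constraint, so its convergence depends on whether the minimization itself excludes this behavior.

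We show that it does. Let $Y_0$ be the true price. For every $\eta>0$, all small $h$, and \emph{all Borel functions} in place of the networks,
\begin{equation}\label{eq:intro}
|\E Y_0^\pi-Y_0|^2\le h^{-\eta}\Big(h+\frac{\Var(Y_0^\pi)}{\sqrt h}\Big).
\end{equation}
The factor $1/\sqrt h$ cannot be replaced by a smaller power of $1/h$, even for a Bermudan put in the Black--Scholes model. Since the minimal loss is at most $h^{1-\eta}$, the unconstrained algorithm converges, with error at most $h^{1/4-\eta}$. We need only the basic Lipschitz and ellipticity assumption of \cite{GGHZ}. The driver may be nonlinear, and the results are uniform in the exercise dates.

The main step is Proposition~\ref{prop:rigid}. It says that if $Y_0^\pi$ lies with high probability in an interval of length $a\ge\sqrt h$, then the hedge is \emph{automatically} bounded by about $a/\sqrt h$ until exercise. Since this uses no moments, it also gives guarantees in terms of the sample variance, for networks with unbounded weights.

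Section~\ref{sec:method} describes the method, and Section~\ref{sec:analysis} proves its convergence. Section~\ref{sec:pricing} treats option pricing from finitely many paths. Section~\ref{sec:examples} gives the examples that show sharpness, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Related work}: For a linear driver, $Y_0^\pi$ is the pathwise maximum in the duality of Rogers \cite{rogers} and Haugh and Kogan \cite{HK}. The closest earlier result is due to Schoenmakers, Zhang and Huang \cite{SZH}. They proved, without a rate, that vanishing variance implies convergence of the price for uniformly integrable martingales, and gave a one-period counterexample without that hypothesis. Our exercise rule comes from their proof, and our first example realizes their mechanism by a feedback hedge. Variance penalization and the classification of optimal martingales are studied in \cite{bel,BS}.

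Han and Long \cite{HL} gave \emph{a posteriori} estimates for the forward deep BSDE method. Two recent papers handle early exercise by changing the algorithm. Huang and Oosterlee \cite{HO} use a forward scheme with one loss term per exercise date. Hu and Zou \cite{HZ} replace the maximum by a regularized driver. They remove the smallness conditions of \cite{GGHZ}, but their constants blow up as the regularization vanishes. The idea that discrete hedging of a curved payoff must leave an error of order $\sqrt h$ goes back to mean-square lower bounds such as \cite{geiss,hujo}. Here we need it in probability, for hedges with no integrability.

\section{The Backward Deep BSDE Method}\label{sec:method}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\cF_t\}$, and let
\[
X_t=x_0+\int_0^t b(s,X_s)\ud s+\int_0^t\sigma(s,X_s)\ud W_s,\qquad 0\le t\le T.
\]
For a stopping time $\rho$ and $\xi\in L^2(\cF_\rho)$, write $\cE_\rho[\xi]$ for the initial value of the scalar BSDE on $[0,\rho]$ with driver $f(t,X_t,y,z)$ and terminal value $\xi$. When $f=-ry$, this is $\E[e^{-r\rho}\xi]$. The price of the option with payoff $g$ and exercise dates $\cT$ is
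\[
Y_0=\sup\big\{\cE_\rho[g(X_\rho)]:\ \rho\text{ a stopping time with values in }\cT\big\}.
\]
It is the initial value of a reflected BSDE \cite{EKPPQ,BC,zhang}. Its square-integrable solution satisfies $Y_t\ge g(X_t)$ on $\cT$ and
\begin{equation}\label{eq:rbsde}
Y_t=Y_0-\int_0^tf(s,X_s,Y_s,Z_s)\ud s-\cK_t+\int_0^tZ_s\ud W_s,
\end{equation}
where $\cK$ is adapted and nondecreasing, with $\cK_0=0$.

Let $h=T/n$, $t_i=ih$, $\pi(t)=\lfloor t/h\rfloor$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Take any $I\subset\{0,\dots,n\}$ containing $n$, and let $\cT=\{t_i:i\in I\}$. The case $I=\{n\}$ is \emph{European}. The case $I=\{0,\dots,n\}$ is \emph{American}, and there we also allow $\cT=[0,T]$. Put $g_i=g$ for $i\in I$ and $g_i=-\infty$ otherwise.

A \emph{feedback} is a family $\phi=(\phi_i)_{i<n}$ of Borel maps $\R^d\to\R^{1\times d}$. The method computes
\begin{equation}\label{eq:scheme}
\begin{aligned}
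X^\pi_{i+1}&=X^\pi_i+b(t_i,X_i^\pi)h+\sigma(t_i,X_i^\pi)\Delta W_i,\qquad X_0^\pi=x_0,\qquad Z_i^\pi=\phi_i(X_i^\pi),\\
Y_i^\pi&=\max\big\{g_i(X_i^\pi),\ Y_{i+1}^\pi+f(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)h-Z_i^\pi\Delta W_i\big\},\qquad Y_n^\pi=g(X_n^\pi).
\end{aligned}
\end{equation}
It minimizes $\Var(Y_0^\pi)$ over a class $\cN$ of neural network feedbacks and reports $\E Y_0^\pi$.

The process $Y^\pi$ is not adapted, so we compare it with the \emph{wealth process} with initial capital $y$:
\begin{equation}\label{eq:wealth}
D_0=y,\qquad D_{i+1}+f(t_i,X_i^\pi,D_{i+1},Z_i^\pi)h=D_i+Z_i^\pi\Delta W_i.
\end{equation}
If $f$ is $K$-Lipschitz and $Kh\le1/2$, then $D$ is well defined and adapted. Set
\[
S_i=\max_{j\ge i}\big(g_j(X_j^\pi)-D_j\big),\qquad \tau_y=\min\{i:g_i(X_i^\pi)\ge D_i\}\wedge n.
\]
The value of exercising at a stopping index $\tau\in I$ is $J(\tau)=\cE_{t_\tau}[g(X_{t_\tau})]\le Y_0$.

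Let $\Phi_{i,j}$ be the composition of the maps $v\mapsto v+f(t_l,X_l^\pi,v,Z_l^\pi)h-Z_l^\pi\Delta W_l$ for $i\le l<j$. It is increasing, with difference quotients in $[1/\Lambda,\Lambda]$, where $\Lambda=e^{2KT}$. Since $Y_i^\pi=\max_{j\ge i}\Phi_{i,j}(g_j(X_j^\pi))$ and $D_i=\Phi_{i,j}(D_j)$, we have pathwise
\begin{equation}\label{eq:slack}
Y_i^\pi-D_i=\lambda_iS_i\qquad\text{for some }\lambda_i\in[1/\Lambda,\Lambda].
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

We first prove the rigidity estimate, and then construct a feedback with a small loss. Together they give the error estimate and the convergence of the method. The following assumption holds throughout.

\begin{assum}\label{ass}
The functions $b,\sigma,f,g$ are $K$-Lipschitz in $(x,y,z)$ and $\frac12$-H\"older in $t$ with constant $K$. The quantities $|x_0|$, $|b(t,0)|$, $|\sigma(t,0)|$, $|f(t,0,0,0)|$ and $|g(0)|$ are at most $K$. The $d\times d$ matrix $\sigma$ is invertible, with $|\sigma^{-1}|\le K$.
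\end{assum}

Fix any $\eta\in(0,1/8)$. \emph{All results of Sections~\ref{sec:analysis} and~\ref{sec:pricing} hold for $h\le h_0$, where $h_0>0$ depends only on $K,T,d,\eta$.} We write $R=h^{-\kappa}$, where $\kappa$ is a sufficiently small numerical multiple of $\eta$. The constant $C$ may depend on $K,T,d,\eta$, and $c$ denotes a numerical exponent. Both may change from line to line. Thus $C\le R$ and $R^c\le h^{-\eta/10}$ whenever needed. An event has \emph{overwhelming probability} if its complement has probability $O(h^p)$ for every $p$. A subscript $i$ on $\E$, $\PP$ or $\Var$ means conditioning on $\cF_{t_i}$.

The running maxima of $|X|$ and $|X^\pi|$ have bounded moments of every order. We also use the following standard facts; see \cite{zhang}.

\begin{prop}\label{prop:standard}
\begin{enumerate}[(i)]
\item For $p>1$, $\cE_\rho[\xi]-\cE_\rho[\xi']\le C_p\|(\xi-\xi')^+\|_p$. Also $|\cE_\rho[g(X_\rho)]|\le C$.
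\item Let $Z^\pi$ in \eqref{eq:wealth} be any adapted sequence with $M=1+|y|+\max_i\|Z_i^\pi\|_p<\infty$, where $p\ge2$. Let
\[
\tilde D_t=y-\int_0^tf(s,X_s,\tilde D_s,Z^\pi_{\pi(s)})\ud s+\int_0^tZ^\pi_{\pi(s)}\ud W_s,\qquad
\Delta=\sup_t\big(|X_t-X^\pi_{\pi(t)}|+|\tilde D_t-D_{\pi(t)}|\big).
\]
Then $\cE_\rho[\tilde D_\rho]=y$ for all $\rho$, $\|\sup_t|\tilde D_t|\|_p\le C_pM$, and $\|\Delta\|_p\le C_pMh^{1/2-1/p}$.
\end{enumerate}
\end{prop}

\begin{proof}
By linearization, $\cE_\rho[\xi]-\cE_\rho[\xi']=\E[\Gamma(\xi-\xi')]$ with $\Gamma>0$ having bounded moments. This gives (i). In (ii), $\tilde D$ solves the BSDE with terminal value $\tilde D_\rho$. The oscillations of $X$ and $\tilde D$ over one step have $L^p$ norm at most $C_pM\sqrt h$, and the maximum over $n$ steps costs a factor $n^{1/p}$. The strong Euler estimate and Gronwall's lemma complete the proof.
\end{proof}

\subsection{Rigidity of feedback hedges}

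In this subsection we fix a feedback and a number $A\ge\sqrt h$, and we omit the superscript $\pi$. A \emph{state} is a triple $s=(i,x,y)$. Under $\PP_s$, the chain $s_j=(j,X_j,D_j)$ starts at time $i$ from $s$. The state is \emph{alive} if $i<n$ and $g_i(x)<y$. Let $\tau$ be the first time at which the chain is not alive, and put
\[
q(s)=\PP_s(S_i\notin[0,A]).
\]
If $s$ is alive, the events $\{S_i\in[0,A]\}$ and $\{S_{i+1}\in[0,A]\}$ coincide. Hence
\begin{equation}\label{eq:qmart}
q(s_{j\wedge\tau})\text{ is a martingale.}
\end{equation}

\begin{prop}\label{prop:rigid}
If $s=(k,x,y)$ is alive, $|x|\le R$ and $q(s)\le1/R$, then $|\phi_k(x)|\le R^5A/\sqrt h$.
\end{prop}

The proof compares a path with its translates by a distance slightly below $\sqrt h$. The differences of their wealth processes measure the size of the hedge. These differences are small just before exercise, and we show that they cannot have been much larger at the start.

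We need a center for the law of $Y_i$ that does not require moments. Let $u_i(x)$ be the average over $(1/4,3/4)$ of the quantile function of $Y_i$ under $\PP_{(i,x,y)}$. \emph{Because $\phi$ is a feedback, this number does not depend on $y$.} With $B=\Lambda A$ and $\psi(p)=\min\{1,(2p-1/2)^+\}$, define
\[
H(s)=\int_0^B\psi\big(\PP_s(Y_i-y>v)\big)\ud v\in[0,B].
\]
If $q(s)\le1/4$, then by \eqref{eq:slack} the quantiles of $Y_i-y$ at levels in $(1/4,3/4)$ lie in $[0,B]$. Fubini's theorem gives
\begin{equation}\label{eq:H}
H(s)=u_i(x)-y\qquad\text{whenever }q(s)\le1/4.
\end{equation}
For $i<n$, let $\omega(s)\le B$ be the standard deviation of $H(s_{i+1})$ under $\PP_s$.

\begin{lem}\label{lem:energy}
For every state $s=(i,x,y)$, we have $\E_s\sum_{j=i}^{n-1}\omega(s_j)^2\le CA^2$.
\end{lem}

\begin{proof}
Let $U_j=\min\{B,(Y_j-D_j)^+\}$. Equations \eqref{eq:scheme} and \eqref{eq:wealth} give $U_j\ge(1-Kh)U_{j+1}$. Thus $U_{j+1}-U_j\le KhB$, and so $\sum_j|U_{j+1}-U_j|\le(1+2KT)B$.

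For $0<v<B$, put $p_j(v)=\PP_j(U_j>v)$ and $\hat p_j(v)=\E_jp_{j+1}(v)$. Since $\psi$ is $2$-Lipschitz,
\[
\omega(s_j)^2\le4B\int_0^B\E_j(p_{j+1}-\hat p_j)^2\ud v=4B\int_0^B(\E_jp_{j+1}^2-\hat p_j^2)\ud v.
\]
Moreover, $\int_0^B|p_j^2-\hat p_j^2|\ud v\le2\E_j|U_{j+1}-U_j|$. After replacing $\hat p_j^2$ by $p_j^2$, the expected sum telescopes. It is at most $4B(B+2(1+2KT)B)$.
\end{proof}

Write $\ell=\sqrt h/R$ and $\theta_i(x)=\phi_i(x)\sigma(t_i,x)^{-1}$. We recall that the relative entropy of $N(\mu',h\sigma'{\sigma'}\tr)$ with respect to $N(\mu,h\sigma\sigma\tr)$ is at most
\begin{equation}\label{eq:KL}
C\big(|\mu'-\mu|^2/h+|\sigma'-\sigma|^2\big)
\end{equation}
when $|\sigma^{-1}|\le K$ and $|\sigma'-\sigma|$ is small.

\begin{lem}\label{lem:step}
Let $s=(i,x,y)$ and $s'=(i,x+e,y')$ be alive, with $|e|=\ell$ and $q(s),q(s')\le1/64$. Put $\theta=\theta_i(x)$, $\theta'=\theta_i(x+e)$ and $\zeta=(\theta'-\theta)\sigma(t_i,x)$. Then
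\begin{align}
\sqrt h\,|\zeta|&\le16\big(\omega(s)+\omega(s')\big)+Ch(A+\ell|\theta|),\label{eq:zeta}\\
|y'-y-\theta e|&\le C(A+h\ell|\theta|).\label{eq:diff}
\end{align}
\end{lem}

\begin{proof}
Assumption~\ref{ass} gives
\begin{equation}\label{eq:phi}
|\theta'-\theta|\le K|\zeta|,\qquad|\phi_i(x+e)-\phi_i(x)|\le2|\zeta|+K\ell|\theta|.
\end{equation}
Let $\gamma,\gamma'$ be the Gaussian laws of the next position from $x$ and from $x+e$, with means $\mu,\mu'$. By \eqref{eq:KL} and Pinsker's inequality, their total variation distance is at most $C/R$. Let $D(z),D'(z)$ be the next wealth from $s,s'$ when the next position is $z$.

Put $\bar H=\E_sH(s_{i+1})$. By \eqref{eq:qmart}, we have $q(i+1,z,D(z))\le1/4$ outside a set of $\gamma$-measure at most $1/16$. So \eqref{eq:H} and Chebyshev's inequality show that, on a set of $\gamma$-measure at least $7/8$,
\[
u_{i+1}(z)-D(z)\in[0,B],\qquad|u_{i+1}(z)-D(z)-\bar H|\le4\omega(s).
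\]
The same holds for the primed quantities under $\gamma'$, with the same function $u_{i+1}$. Subtracting, we find a set $E$ with $\gamma(E)\ge2/3$ on which
\[
|D'-D|\le B,\qquad|D'-D-(\bar H-\bar H')|\le4\big(\omega(s)+\omega(s')\big).
\]
Consider the affine function $L(z)=y'+\theta'(z-\mu')-y-\theta(z-\mu)$. By \eqref{eq:wealth}, it equals $D'-D$ plus $h$ times the difference of the drivers. Hence, by \eqref{eq:phi}, on $E$,
\[
|L-(\bar H-\bar H')|\le r:=4\big(\omega(s)+\omega(s')\big)+Ch(A+\ell|\theta|+|\zeta|).
\]
Under $\gamma$, $L$ is normal with mean $L(\mu)$ and variance $h|\zeta|^2$. It lies in an interval of radius $r$ with probability at least $2/3$. Therefore $\sqrt h|\zeta|\le2r$, and the interval contains $L(\mu)$. Absorbing $Ch|\zeta|$ gives \eqref{eq:zeta}. Finally, $|L(\mu)|\le B+r$, where $L(\mu)=y'-y-\theta'(\mu'-\mu)$ and $|\mu'-\mu-e|\le Kh\ell$. Together with \eqref{eq:zeta}, \eqref{eq:phi} and $\omega\le B$, this gives \eqref{eq:diff}.
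\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
We work under $\PP_s$. Since $\sigma$ is invertible, any path $(x,x_{k+1},\dots,x_n)$ determines its noise increments, and hence its own $D$, $S$, $Z$ and $\tau$. Call the path \emph{regular} if
\begin{enumerate}[(a)]
\item $S_k\in[0,A]$, and $q(s_i)\le1/64$ for $k\le i\le\tau$;
\item $\sum_i\omega(s_i)^2\le RA^2$;
\item $\sqrt h|Z_{\tau-1}|\le R^3A$.
\end{enumerate}

\emph{Step 1: $X$ is regular with probability at least $1-C/R$.} For (a), use \eqref{eq:qmart} and Doob's inequality. For (b), use Lemma~\ref{lem:energy}.

For (c), fix $i$ with $i+1\in I$. Condition on a past for which $i<\tau$, $|X_i|\le R^2$ and $\sqrt h|Z_i|>R^3A$. Let $F(w)$ be the value of $g(X_{i+1})-D_{i+1}$ when $\Delta W_i=\sqrt h\,w$, and let $w_0=Z_i\tr/(R|Z_i|)$. Then
\[
F(w-w_0)-F(w)\ge\tfrac23R^2A-CR\sqrt h>A.
\]
On $|w|\le R$, translation by $w_0$ changes the standard Gaussian density by a factor of at most $5$. Therefore
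\[
\PP_i(0\le F\le A)\le5\,\PP_i(F>A)+h^2.
\]
The events $\{i<\tau,\ g_{i+1}(X_{i+1})-D_{i+1}>A\}$ are disjoint and contained in $\{S_k>A\}$. Also $\PP_s(\max_i|X_i|>R^2)\le C/R^2$. Summing over $i$, the probability that $S_k\in[0,A]$ and (c) fails is at most $5q(s)+nh^2+C/R^2\le C/R$.

\emph{Step 2: translated paths.} Let $e_1,\dots,e_d$ be the coordinate vectors. Put $X^\alpha_k=x$ and $X_i^\alpha=X_i+\ell e_\alpha$ for $i>k$, and let $D^\alpha$ and $s_i^\alpha$ be the wealth and the states along this path. The process $X^\alpha$ is a Markov chain. By \eqref{eq:KL}, its first transition has relative entropy at most $C\ell^2/h$ with respect to that of $X$. Its later transitions from a point $z$ are
\[
N\big(z+hb(t_i,z-\ell e_\alpha),\ h\sigma\sigma\tr(t_i,z-\ell e_\alpha)\big),
\]
and each contributes at most $C\ell^2$. The total is at most $C\ell^2/h=C/R^2$. So the laws of $X^\alpha$ and $X$ are within $C/R$ in total variation, and all $d+1$ paths are regular with probability at least $1-C/R$.

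For $i>k$, let $\zeta_i^\alpha=(\theta_i(X_i^\alpha)-\theta_i(X_i))\sigma(t_i,X_i)$. Let $\bar\zeta_i^\alpha$ be its projection onto the centered ball of radius $16(\omega(s_i)+\omega(s_i^\alpha))/\sqrt h$. This sequence is adapted, and $h\sum_i|\bar\zeta_i^\alpha|^2\le CRA^2$ when all the paths are regular. Stop the martingale $\sum\bar\zeta_i^\alpha\Delta W_i$ before its bracket exceeds this bound, and apply Doob's inequality. Outside a further event of probability $C/R$,
\begin{equation}\label{eq:martsmall}
\max_{\alpha,j}\Big|\sum_{k<i<j}\bar\zeta_i^\alpha\Delta W_i\Big|\le RA.
\end{equation}
With probability at least $1/2$, the weights $v_i=h+\sqrt h|\Delta W_i|$ satisfy $\sum_iv_i\le C$ and $\max_iv_i\le\sqrt h$. Fix one outcome with all these properties.

\emph{Step 3: from the exercise time back to the start.} Let $\nu+1$ be the first of the $d+1$ exercise times. If $\nu=k$, then (c) proves the claim. Suppose $\nu>k$. Write $\theta_i=\theta_i(X_i)$, $N_i^\alpha=D_i^\alpha-D_i$ and $N_i=(N_i^1,\dots,N_i^d)$. Lemma~\ref{lem:step} applies for $k<i\le\nu$, and gives
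\begin{equation}\label{eq:N}
|N_i|\le2\ell|\theta_i|+CA,\qquad\ell|\theta_i|\le2|N_i|+CA,\qquad|\zeta_i^\alpha-\bar\zeta_i^\alpha|\le C\sqrt h(A+|N_i|).
\end{equation}
Subtracting the wealth equations and using \eqref{eq:phi},
\[
|N_{i+1}^\alpha-N_i^\alpha-\zeta_i^\alpha\Delta W_i|\le Ch\big(A+|N_{i+1}|+\ell|\theta_i|+|\zeta_i^\alpha|\big).
\]
Hence, by \eqref{eq:N},
\[
|N_{i+1}^\alpha-N_i^\alpha-\bar\zeta_i^\alpha\Delta W_i|\le Ch|\bar\zeta_i^\alpha|+Cv_i\big(A+|N_i|+|N_{i+1}|\big).
\]
Sum over $j\le i<\nu$, using \eqref{eq:martsmall} and $h\sum_i|\bar\zeta_i^\alpha|\le C\sqrt R\,A$. For $k<j\le\nu$ we obtain
\[
|N_j|\le|N_\nu|+CRA+C\sum_{j\le i<\nu}v_i\big(|N_i|+|N_{i+1}|\big).
\]
Gronwall's lemma, applied backward in time, gives $|N_{k+1}|\le C(|N_\nu|+RA)$.

One of the paths is exercised at $\nu+1$. By (c), its value of $\theta_\nu$ has norm at most $KR^3A/\sqrt h$. By \eqref{eq:zeta} and \eqref{eq:phi}, the same holds for the untranslated path, up to a constant. Then \eqref{eq:N} gives $|N_\nu|\le CR^2A$, and so $|N_{k+1}|\le CR^2A$.

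At time $k$ all the paths share the same state and hedge, so \eqref{eq:wealth} gives $\ell|\theta_k(x)|\le(1+Kh)|N_{k+1}|$. Since $|\sigma(t_k,x)|\le CR$, we conclude that $|\phi_k(x)|\le CR^4A/\sqrt h$.
\end{proof}

\subsection{A feedback with small loss}

We use the classical backward Euler scheme for reflected BSDEs \cite{MZ,BC}. We need its pathwise hedging error, uniformly in $I$ and for a payoff that is only Lipschitz, so we give a proof.

Let $V_n=g$. For $i<n$, with $X^+=x+b(t_i,x)h+\sigma(t_i,x)\Delta W_i$, define
\begin{gather*}
U_i(x)=\E V_{i+1}(X^+),\qquad\phi_i^*(x)=h^{-1}\E[V_{i+1}(X^+)\Delta W_i\tr],\\
F_i(x)=f(t_i,x,U_i(x),\phi_i^*(x)),\qquad V_i=\max\{g_i,\,U_i+hF_i\}.
\end{gather*}
Let $D^*$ be the wealth process for $\phi^*$ with capital $y^*=V_0(x_0)$. Let $\tau^*$ be the first $i\in I$ with $V_i(X_i^\pi)=g(X_i^\pi)$, and put
\[
\Xi=\max\Big\{\max_{i\in I}\big(g(X_i^\pi)-D_i^*\big),\ D^*_{\tau^*}-g(X^\pi_{\tau^*})\Big\}\ge0.
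\]

\begin{prop}\label{prop:ref}
We have $|\phi_i^*(x)|\le C(1+|x|)$ and $\|\Xi\|_2+|y^*-Y_0|\le R^c\sqrt h$.
\end{prop}

\begin{proof}
\emph{Step 1: gradients.} Linearizing $f$, the difference of $U_i+hF_i$ at two points $x,x'$ equals
\[
\E\big[(V_{i+1}(X^+)-V_{i+1}(X'^+))(1+\alpha h+\beta\cdot\Delta W_i)\big]+O(h|x-x'|),\qquad|\alpha|,|\beta|\le K.
\]
Since $\|X^+-X'^+\|_2\le(1+Ch)|x-x'|$, the Cauchy--Schwarz inequality and induction show that $V_i$ and $U_i+hF_i$ are $C$-Lipschitz. So is $a_i=V_i-U_i-hF_i\ge0$. The function $G_i(x)=\E\nabla V_{i+1}(X^+)$ is bounded, and Gaussian integration by parts gives $\phi_i^*=G_i\sigma$. Thus $\phi_i^*$, and then by induction $V_i$, have uniform linear growth.

Let $r_i=V_{i+1}(X^+)-U_i(x)-\phi_i^*(x)\Delta W_i$ and $\varrho_i(x)=\|r_i\|_2\le C\sqrt h(1+|x|)$. This is the distance from $V_{i+1}(X^+)$ to the affine functions of $\Delta W_i$. Put $G_n=\nabla g$ and $a_n=\varrho_n=0$. Second Hermite polynomials are orthogonal to affine functions, so integration by parts gives
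\[
\E[\Delta W_i^l\,\nabla V_{i+1}(X^+)]\,\sigma=\E\big[r_i\,(\Delta W_i^l\Delta W_i\tr/h-e_l\tr)\big]=O(\varrho_i).
\]
For almost every $x$, we have $\partial_xX^+=\mathrm{Id}+h\nabla b+\sum_l\nabla\sigma^l\Delta W_i^l$, where $\sigma^l$ are the columns of $\sigma$. Differentiating $U_i$ and $\phi_i^*$ therefore gives $|\nabla U_i-G_i|+h|\nabla\phi_i^*|\le C(h+\varrho_i)$. Consequently,
\begin{equation}\label{eq:grad}
|\nabla(V_i-a_i)-G_i|\le C(h+\varrho_i)\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 2: one time step.} From now on these functions are evaluated along $X^\pi$. Suppose $|X_i^\pi|\le R$, and put $\tilde a_i=\min\{a_i,\sqrt h\}$. As a function of $w=\Delta W_i/\sqrt h$, the variable $a_{i+1}$ is nonnegative and $CR\sqrt h$-Lipschitz. Let $\underline a$ be its minimum on $|w|\le R$. On this ball, $0\le a_{i+1}-\underline a\le CR^2\tilde a_{i+1}$. The Gaussian tail outside the ball is negligible. Using integration by parts for the second bound, we get
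\[
\Var_i(a_{i+1})\le R^c\sqrt h\,\E_i\tilde a_{i+1}+h^2,\qquad|\E_i\nabla a_{i+1}|\le R^ch^{-1/2}\E_i\tilde a_{i+1}+h.
\]
Apply the Gaussian Poincar\'e inequality to $V_{i+1}-a_{i+1}-(\E_iG_{i+1})\sigma\Delta W_i$. By \eqref{eq:grad} and $\E_i\varrho_{i+1}^2\le CR^2h$, it gives
\begin{equation}\label{eq:res}
\varrho_i^2\le R^c\big(h\,\Var_i(G_{i+1})+h^2+\sqrt h\,\E_i\tilde a_{i+1}\big).
\end{equation}
Here the variance of a vector is the sum of the variances of its entries. Since $G_i=\E_i\nabla V_{i+1}$, estimate \eqref{eq:grad} also bounds $|G_i-\E_iG_{i+1}|$. As $G$ is bounded,
\begin{equation}\label{eq:bochner}
\Var_i(G_{i+1})\le\E_i|G_{i+1}|^2-|G_i|^2+R^c\big(h+\E_i\varrho_{i+1}+h^{-1/2}\E_i\tilde a_{i+1}\big).
\end{equation}

\emph{Step 3: summation.} Put $\cA_k=\sum_{i<k}a_i$. For an integer $L\ge1$, let $\nu$ be the first $i$ with $\cA_{i+1}>L\sqrt h$, or $|X_i^\pi|>R$, or $i=n$. Then $\sum_{i<\nu}\tilde a_{i+1}\le(L+1)\sqrt h$. For fixed $j$, let $\Sigma=\E_j\sum_{j\le i<\nu}\varrho_i^2$. We have $\E_j\sum_{j\le i<\nu}\varrho_{i+1}\le\sqrt{n\Sigma}+CR\sqrt h$. Summing \eqref{eq:res} and \eqref{eq:bochner} gives
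\[
\Sigma\le R^ch\big(L+\sqrt{n\Sigma}\big),\qquad\text{and hence}\qquad\Sigma\le R^cLh.
\]
We use two classical inequalities, for integers $p\ge1$. If $\xi_i\ge0$ is adapted and $\E_j\sum_{i\ge j}\xi_i\le M$ for all $j$, then $\E(\sum\xi_i)^p\le p!M^p$ \cite{garsia}. The $L^{2p}$ norm of the maximum of a martingale with differences $d_i$ is at most $C_p(\|\sum\E_id_i^2\|_p^{1/2}+\|\max|d_i|\|_{2p})$ \cite{burk}. Since $|r_i|\le CR(\sqrt h+|\Delta W_i|)$ before $\nu$, they yield
\[
\Big\|\max_{k\le\nu}\Big|\sum_{i<k}r_i\Big|\Big\|_{2p}\le C_pR^c\sqrt{Lh}.
\]
With overwhelming probability, $\max_i|X_i^\pi|\le R$ and hence $\cA_n\le CnR$. Apply Markov's inequality with one more factor $R$, and take a union bound over $L\le h^{-2}$. For each $k$, choose $L=1\vee\lceil\cA_k/\sqrt h\rceil$, so that $k\le\nu$. With overwhelming probability,
\begin{equation}\label{eq:ressum}
\max_{j\le k}\Big|\sum_{i<j}r_i\Big|\le R^c\big(h+\sqrt h\,\cA_k\big)^{1/2}\qquad\text{for all }k.
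\end{equation}

\emph{Step 4: conclusion.} Let $\delta_i=V_i-D_i^*$. For some $|\alpha_i|\le K$,
\[
(1+h\alpha_i)\delta_{i+1}=\delta_i+r_i-a_i+h\alpha_i(V_{i+1}-U_i),\qquad\delta_0=0.
\]
With overwhelming probability the last term is at most $R^ch^{3/2}$ in absolute value, for all $i$. The products $\Gamma_i=\prod_{l<i}(1+h\alpha_l)$ lie in $[1/\Lambda,\Lambda]$ and have total variation at most $C$. Summation by parts and \eqref{eq:ressum} give
\[
\Big|\Gamma_k\delta_k+\sum_{i<k}\Gamma_ia_i\Big|\le R^c\big(h+\sqrt h\,\cA_k\big)^{1/2}\le\cA_k/\Lambda+R^c\sqrt h.
\]
Thus $\delta_k\le R^c\sqrt h$ for all $k$. Also $|\delta_{\tau^*}|\le R^c\sqrt h$, because $\cA_{\tau^*}=0$. So $\Xi\le R^c\sqrt h$ with overwhelming probability. Its fourth moment is bounded, and the $L^2$ bound follows.

Finally, apply Proposition~\ref{prop:standard}(ii) to $D^*$, with $p\ge1/\kappa$. We have $g(X_\rho)-\tilde D_\rho\le\Xi+C\Delta$ for every $\cT$-valued $\rho$. For $\rho=t_{\tau^*}$ we also have $\tilde D_\rho-g(X_\rho)\le\Xi+C\Delta$. Part (i) gives $|y^*-Y_0|\le R^c\sqrt h$.
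\end{proof}

The next lemma replaces optional sampling when the driver is nonlinear.

\begin{lem}\label{lem:compare}
For any wealth process with capital $y$, any stopping index $\nu$ and any $p>1$,
\[
y^*-y\le C_p\|(D_\nu^*-D_\nu)^+\|_p.
\]
\end{lem}

\begin{proof}
Let $\delta_i=D_i^*-D_i$ and $z_i=\phi_i^*(X_i^\pi)-Z_i^\pi$. Put $\beta_i=Kz_i\tr/|z_i|$, with $\beta_i=0$ if $z_i=0$. By \eqref{eq:wealth},
\[
\delta_i\le(1+Kh)\delta_{i+1}^+-z_i(\Delta W_i-h\beta_i).
\]
Let $\Q$ have density $\exp\sum_i(\beta_i\cdot\Delta W_i-h|\beta_i|^2/2)$, which has bounded moments. Under $\Q$, the last term is conditionally a centered Gaussian. Hence $\delta_i^+\le(1+Kh)\E_i^\Q\delta_{i+1}^+$, and $\delta_0^+\le e^{KT}\E^\Q\delta_\nu^+$. Now apply H\"older's inequality.
\end{proof}

\subsection{Error estimates and convergence}

Our first theorem says that if $Y_0^\pi$ concentrates near a number, then the holder can nearly attain that number. No moment of $Y_0^\pi$ or of the hedge is assumed finite.

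\begin{thm}\label{thm:window}
Let $\phi$ be any feedback, and suppose that $\PP(y\le Y_0^\pi\le y+a)\ge1-\sqrt h$. Then
\[
Y_0\ge J(\tau_y)\ge y-h^{-\eta}(\sqrt h+a).
\]
\end{thm}

\begin{proof}
Take $A=\sqrt h+\Lambda a$ and $\tau=\tau_y$. By \eqref{eq:slack}, $q(0,x_0,y)\le\sqrt h$. Let $\nu$ be the first $i\le\tau$ with $q(s_i)>1/R$ or $|X_i^\pi|>R$, and let $\nu=\infty$ if there is none. By \eqref{eq:qmart}, the event $\cB=\{\nu<\infty\}$ has probability at most $2R\sqrt h$.

By Proposition~\ref{prop:rigid}, the sequence $\hat Z_i=Z_i^\pi\one_{\{i<\tau\wedge\nu\}}$ is bounded by $R^5A/\sqrt h$. Apply Proposition~\ref{prop:standard}(ii) to it, with $M=1+|y|+R^5A/\sqrt h$. We obtain $\tilde D$ and $\Delta$, with $\|\Delta\|_2\le CRM\sqrt h$.

Outside $\cB$, the wealth processes for $\hat Z$ and $Z^\pi$ agree up to $\tau$, and $D_\tau\le g(X_\tau^\pi)$. This is also true when $\tau=n$, since $q(s_n)\in\{0,1\}$. With $1/p=1-\kappa$, H\"older's inequality gives
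\begin{equation}\label{eq:terminal}
\big\|(\tilde D_{t_\tau}-g(X_{t_\tau}))^+\big\|_p\le C\|\Delta\|_2+CM\,\PP(\cB)^{1-2\kappa}\le CR^2M\sqrt h.
\end{equation}
By Proposition~\ref{prop:standard},
\[
y-J(\tau)\le CR^2\sqrt h\,|y|+CR^7A.
\]
If $y>J(\tau)$, then $|y|\le C+y-J(\tau)$, and the term in $|y|$ can be absorbed. So $y-J(\tau)\le R^cA$ in all cases.
\end{proof}

We can now prove the \emph{a posteriori} estimate, which contains \eqref{eq:intro}.

\begin{thm}\label{thm:post}
Let $\phi$ be any feedback with $v=\Var(Y_0^\pi)<\infty$. Put
\[
m=\E Y_0^\pi,\qquad y=m-h^{-1/4}\sqrt v,\qquad\tau=\tau_y,\qquad\varepsilon=h^{-\eta}\big(\sqrt h+h^{-1/4}\sqrt v\big).
\]
Then
\[
|m-Y_0|\le\varepsilon,\qquad0\le Y_0-J(\tau)\le\varepsilon.
\]
Moreover, with probability at least $1-h^{\eta/3}$,
\[
\max_{i\le\tau}|Y_{t_i}-Y_i^\pi|+\Big(\int_0^{t_\tau}|Z_t-Z^\pi_{\pi(t)}|^2\ud t\Big)^{1/2}\le\varepsilon.
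\]
\end{thm}

\begin{proof}
Write $\varepsilon_0=h^\eta\varepsilon$. By Chebyshev's inequality, Theorem~\ref{thm:window} applies with $a=2h^{-1/4}\sqrt v$. Its proof gives $J(\tau)\ge m-R^c\varepsilon_0$. For the other direction, start the wealth process from $m$. By \eqref{eq:slack},
\[
D^*_{\tau^*}-D_{\tau^*}\le\Xi+\Lambda|Y_0^\pi-m|.
\]
Lemma~\ref{lem:compare} and Proposition~\ref{prop:ref} give $Y_0\le m+C\sqrt v+R^c\sqrt h$. This proves the first two claims.

For the last claim, return to the notation of the preceding proof. We now know that $|y|\le C+R^c\varepsilon_0$, so $M\sqrt h\le R^c\varepsilon_0$. Put $\rho=t_\tau$ and $\delta=Y-\tilde D$. Linearizing the driver in \eqref{eq:rbsde} gives
\[
\Gamma_t\delta_t=\delta_0-\int_0^t\Gamma\ud\cK+\cM_t,\qquad\cM_t=\int_0^t\Gamma_s(Z_s-\hat Z_{\pi(s)})(\mathrm dW_s-\beta_s\ud s),
\]
where $\Gamma$, $1/\Gamma$ and $\beta$ are bounded. The process $\cM$ is a martingale under the Girsanov measure $\Q$ associated with $\beta$. We have $|\delta_0|\le R^c\varepsilon_0$. Also $\E^\Q\delta_\rho^-\le R^c\varepsilon_0$, by \eqref{eq:terminal} and $Y_\rho\ge g(X_\rho)$. Therefore
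\[
\E^\Q\cK_\rho\le R^c\varepsilon_0,\qquad\E^\Q|\cM_\rho|=2\E^\Q\cM_\rho^-\le R^c\varepsilon_0.
\]
The weak $L^1$ inequalities for the maximum and the square function of a martingale \cite{burk} yield
\[
\Q\Big(\sup_{t\le\rho}|\delta_t|+\Big(\int_0^\rho|Z_t-\hat Z_{\pi(t)}|^2\ud t\Big)^{1/2}>\varepsilon/2\Big)\le R^ch^\eta.
\]
By Cauchy--Schwarz, the $\PP$-probability of this event is at most $R^ch^{\eta/2}$. Also $\PP(\Delta>\varepsilon/4)\le R^ch^\eta$. Outside $\cB\cup\{S_0\notin[0,A]\}$, we have $\hat Z_i=Z_i^\pi$ for $i<\tau$, and $0\le Y_i^\pi-D_i\le\Lambda A\le\varepsilon/4$ for $i\le\tau$. Adding the exceptional probabilities completes the proof.
\end{proof}

It remains to show that the loss can be brought below the threshold $\sqrt h$.

\begin{thm}\label{thm:loss}
For every feedback $\phi$,
\[
\Var(Y_0^\pi)\le\E|Y_0^\pi-Y_0|^2\le h^{1-\eta}+C\sum_{i<n}h\,\E|\phi_i(X_i^\pi)-\phi_i^*(X_i^\pi)|^2.
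\]
\end{thm}

\begin{proof}
Start $D$ from $y^*$. By \eqref{eq:slack}, $|Y_0^\pi-y^*|\le\Lambda(\Xi+\max_i|D_i-D_i^*|)$. Doob's inequality and Gronwall's lemma bound $\E\max_i|D_i-D_i^*|^2$ by a constant times the sum in the statement. Now use Proposition~\ref{prop:ref}.
\end{proof}

\begin{cor}[Convergence of the method]\label{cor:conv}
Let $\cN$ consist of all feedbacks given by ReLU networks, with no restriction on their sizes or weights. If the loss of $\phi\in\cN$ is within $h$ of the infimum over $\cN$, then the conclusions of Theorem~\ref{thm:post} hold with $\varepsilon=h^{1/4-2\eta}$.

More generally, $\E Y_0^\pi-Y_0\to0$ and $J(\tau)-Y_0\to0$ along any sequence of feedbacks with $h\to0$ and loss $O(h^\beta)$ for some $\beta>1/2$.
\end{cor}

\begin{proof}
ReLU networks are dense in $L^2$ of any probability measure on $\R^d$ \cite{hornik}. By Theorem~\ref{thm:loss}, the infimum of the loss is at most $h^{1-\eta}$. Now apply Theorem~\ref{thm:post}, choosing $\eta<\beta/2-1/4$ for the second claim.
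\end{proof}

\section{Relations to Derivative Pricing}\label{sec:pricing}

In the Black--Scholes model with a nonsingular covariance matrix, take $X$ to be the vector of log-prices and $f=-ry$. Then $b$ and $\sigma$ are constant, and geometric and basket puts are Lipschitz functions of $X$. The results therefore cover the Bermudan geometric put tested in \cite{GGHZ}, when log-prices are simulated. Uncapped calls are not Lipschitz in these coordinates and are not covered.

In practice, one sees only the sample mean $\hat m$ and the sample variance $\hat v$ of $Y_0^\pi$ over $N$ independent paths. For unconstrained networks, $\hat v$ need not be close to the true loss. Theorem~\ref{thm:window} avoids this difficulty, since it asks only for the probability of an interval. We first add the matching upper bound in two cases.

\begin{lem}\label{lem:upper}
In the European and American cases, the hypothesis of Theorem~\ref{thm:window} also implies $Y_0\le y+a+h^{-\eta}(\sqrt h+a)$.
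\end{lem}

\begin{proof}
In the European case, replacing $(g,f,\phi)$ by $(-g,-f(t,x,-y,-z),-\phi)$ changes the signs of $Y_0$ and $Y_0^\pi$. So Theorem~\ref{thm:window} applies.

In the American case, start $D$ from $y+a$. Then $D_0\ge g(x_0)$, and $\PP(D_i<g(X_i^\pi)\text{ for some }i)\le\sqrt h$. Let $\nu$ be the first $i$ at which one of the following holds:
\begin{gather*}
(1)\ i=\tau^*\text{ or }D_i\ge D_i^*;\qquad(2)\ D_i<g(X_i^\pi);\\
(3)\ |X_i^\pi|+|D_i^*|>R;\qquad(4)\ i<n\text{ and }\sqrt h|Z_i^\pi|>R^2.
\end{gather*}
Before $\nu$ we have $|D_i|\le CR$ and $\sqrt h|Z_i^\pi|\le R^2$. Hence $\|(D_\nu^*-D_\nu)^+\|_p\le C_pR^3$ for every $p$.

Suppose that only (4) holds at $\nu$. With conditional probability at least $1/7$, we have $Z_\nu^\pi\Delta W_\nu\le-\sqrt h|Z_\nu^\pi|$ and $|\Delta W_\nu|\le1$. These imply $D_{\nu+1}\le-R^2/2<g(X_{\nu+1}^\pi)$. So this case has probability at most $7\sqrt h$.

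It follows that, outside an event of probability $9\sqrt h$, (1) holds at $\nu$ and (2) does not. Then $(D_\nu^*-D_\nu)^+\le\Xi$. H\"older's inequality gives $\|(D_\nu^*-D_\nu)^+\|_p\le R^c\sqrt h$ for $1/p=1-\kappa$. We conclude by Lemma~\ref{lem:compare} and Proposition~\ref{prop:ref}.
\end{proof}

Let $\cN$ be a class of feedbacks, with the usual measurability conventions. Let $\cV$ be the Vapnik--Chervonenkis dimension of the events $\{Y_0^\pi\notin[y,y']\}$, where $\phi\in\cN$ and $y\le y'$. For a single feedback, $\cV\le2$. For $f=-ry$ and fully connected ReLU networks with $P$ weights in total, membership in such an event is decided by $O(P)$ arithmetic operations and comparisons. Then $\cV=O(P^2)$ by \cite{GJ}, whatever the size of the weights.

\begin{thm}\label{thm:sample}
Let $0<\delta<1$, and suppose that $N\sqrt h\ge8\big(\cV\log(2N+1)+\log(4/\delta)\big)$. With probability at least $1-\delta$, simultaneously for all $\phi\in\cN$,
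\[
\hat m-Y_0\le h^{-\eta}\big(\sqrt h+h^{-1/4}\sqrt{\hat v}\big).
\]
In the European and American cases, the same bound holds for $|\hat m-Y_0|$.
\end{thm}

\begin{proof}
Let $\hat\PP$ be the empirical measure and $\lambda=(\cV\log(2N+1)+\log(4/\delta))/N$. By the relative deviation inequality \cite[Theorem~5.1]{BBL}, with probability at least $1-\delta$, every event $E$ of the class satisfies $\PP(E)\le\hat\PP(E)+2\sqrt{\lambda\PP(E)}$. Hence $\PP(E)\le2\hat\PP(E)+\sqrt h/2$. For $E=\{|Y_0^\pi-\hat m|>2h^{-1/4}\sqrt{\hat v}\}$, Chebyshev's inequality gives $\hat\PP(E)\le\sqrt h/4$, and so $\PP(E)\le\sqrt h$. Apply Theorem~\ref{thm:window} and Lemma~\ref{lem:upper} with $\eta/2$.
\end{proof}

Thus $O(\sqrt n\log n)$ fresh paths suffice to validate an American price, however the network was obtained. The bound also holds on the training sample. Suppose that $\cN$ contains a feedback with loss at most $h^{1-\eta}$. By Markov's inequality, the minimal sample variance is at most $h^{1-\eta}/\delta$ with probability at least $1-\delta$. So, for American options, minimizers of the \emph{sample} variance converge as well, at every rate below $1/4$.

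\section{Examples}\label{sec:examples}

Let $b,\sigma$ be constant, let $f=-ry$, and let $g$ be any Lipschitz payoff. Fix Bermudan dates $0=T_0<T_1<\dots<T_k=T$, which include time $0$ as in \cite{GGHZ}. We let $h\to0$ along grids containing these dates. Constants may now depend on $T_1$ and on the number $y$ below.

\begin{thm}\label{thm:sharp}
Let $y$ be any number larger than $Y_0$.
\begin{enumerate}[(i)]
\item There are feedbacks with $\E|Y_0^\pi-y|^2\le C\sqrt{h\log(1/h)}$.
\item If $Z_i^\pi$ may also depend on one recursively updated scalar, then $\E|Y_0^\pi-y|^2\le Ch^{1-\eta}$ is attainable.
\item There are feedbacks for which $Y_0^\pi=g(x_0)$ with overwhelming probability.
\end{enumerate}
\end{thm}

The constructions are discrete versions of the classical doubling strategy \cite{HKr} and its reverse.

\begin{proof}
Let $\bar Y_0\le Y_0$ be the price when exercise at time $0$ is removed. Let $\bar Y_0^\pi$ be the output of \eqref{eq:scheme} for that problem and its feedback $\phi^*$. By Theorem~\ref{thm:loss}, $\E|\bar Y_0^\pi-\bar Y_0|^2\le h^{1-\eta}$. Write $T_1=n_1h$ and $B=W^1$. Note that $B_{t_i}$ is an affine function of $X_i^\pi$. Add $(1-rh)^{-i}\xi_i$ to the first coordinate of the hedge for $i<n_1$. The output for the original problem is then
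\begin{equation}\label{eq:example}
Y_0^\pi=\max\Big\{g(x_0),\ \bar Y_0^\pi-\sum_{i<n_1}\xi_i\Delta B_i\Big\}.
\end{equation}
Put $\lambda=\log(1/h)$.

(i) We hedge a call that is far out of the money. For $h\le p\le1/4$, choose $z$ with $\PP(B_{T_1}>z)=p$. Choose $L$ so that $\Psi=L(B_{T_1}-z)^+$ has mean $y-\bar Y_0$. Gaussian tail estimates give $\E(B_{T_1}-z)^+\ge p/(C\sqrt\lambda)$, so $L\le C\sqrt\lambda/p$.

We have $\Psi=\E\Psi+\int_0^{T_1}\xi(t)\ud B_t$, where $\xi(t)=L\,\PP(B_{T_1}>z\mid\cF_t)$ is a martingale and a function of $(t,B_t)$. Take $\xi_i=\xi(t_i)$. Then
\[
\E\int_0^{T_1}|\xi(t)-\xi_{\pi(t)}|^2\ud t\le h\,\E\xi(T_1)^2=hL^2p.
\]
By \eqref{eq:example}, $Y_0^\pi=\max\{g(x_0),\,y-\Psi+\epsilon\}$ for an error $\epsilon$ such that
\begin{equation}\label{eq:ticket}
\E\epsilon^2\le2h^{1-\eta}+Ch\lambda/p,\qquad|Y_0^\pi-y|\le|\epsilon|+(y-g(x_0))\one_{\{\Psi>0\}}.
\end{equation}
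The choice $p=\sqrt{h\lambda}$ proves (i).

(ii) Let $U_0=y-\bar Y_0$, $U_{i+1}=U_i(1+\lambda\Delta B_i)$ and $\xi_i=\lambda U_i$. With $U=U_{n_1}$, \eqref{eq:example} gives
\[
|Y_0^\pi-y|\le|\bar Y_0^\pi-\bar Y_0|+U^-+\min\{U^+,\,y-g(x_0)\}.
\]
For small $h$, $\E|1+\lambda\Delta B_i|^{1/2}\le1-\lambda^2h/10$, and so $\E|U|^{1/2}\le Ce^{-\lambda^2T_1/10}$. Also $\E U^4\le Ce^{C\lambda^2}$ and $\PP(U<0)\le ne^{-1/(2\lambda^2h)}$. The last two terms in the display therefore have $L^2$ norm smaller than every power of $h$.

(iii) Let $u_i=\exp(\lambda B_{t_i}-\lambda^2t_i/4)$ and $\xi_i=-\lambda u_i/h$. Then
\[
h\sum_{i<n_1}\xi_i\Delta B_i=1-u_{n_1}+\sum_{i<n_1}u_i\beta_i,\qquad\beta_i=e^{\lambda\Delta B_i-\lambda^2h/4}-1-\lambda\Delta B_i.
\]
Split the indices into blocks of between $h^{-1/4}$ and $3h^{-1/4}$ steps. With overwhelming probability, $u_{n_1}\le1/2$, all $|\Delta B_i|\le\lambda\sqrt h$, and the average of $(\Delta B_i)^2$ over each block is at least $3h/4$. On this event, $u_i$ varies by a factor $1+o(1)$ within each block, and uniformly
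\[
\beta_i=\lambda^2\big((\Delta B_i)^2/2-h/4+o(h)\big).
\]
So each block contributes a positive amount, and $\sum\xi_i\Delta B_i\ge1/(2h)$. Since $\bar Y_0^\pi$ has bounded moments, \eqref{eq:example} gives the claim.
\end{proof}

\begin{rem}
The examples delimit the results as follows.
\begin{enumerate}
\item By (i), the threshold $\beta=1/2$ in Corollary~\ref{cor:conv} is sharp, and the bound $C(h+\Var(Y_0^\pi))$ is false with early exercise. By $L^2$ approximation, (i) also holds for ReLU networks.
\item When $f=g=0$, multiply the hedge in (i) by $h^{1/4}$. The loss becomes $O(h\sqrt{\log(1/h)})$ and the error is of order $h^{1/4}$. So a loss of $h^{1-\eta}$ guarantees no rate better than $1/4$.
\item The power $h^{-1/2}$ in the sample size of Theorem~\ref{thm:sample} is needed even for a single feedback. Take $p=h^{1/2-3\eta}$ in \eqref{eq:ticket}, and $N\le h^{-1/2+4\eta}$. With probability tending to one, no sampled path has $\Psi>0$. Then $\hat m\to y$ and $h^{-\eta-1/4}\sqrt{\hat v}\to0$ in probability.
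\item By (ii), the estimate \eqref{eq:intro} is false for recurrent hedges.
\item If $g(x_0)<Y_0$, then (iii) gives $\hat v=0$ and $\hat m=g(x_0)$ with overwhelming probability, for any $N$ polynomial in $n$. So Theorem~\ref{thm:sample} cannot be two-sided for Bermudan options.
\end{enumerate}
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The backward deep BSDE method converges for optimal stopping problems without any constraint on its networks. Up to factors $h^{\pm\eta}$, the correct price can be reached with loss $h$, while a feedback with a fixed pricing error must pay a loss of $\sqrt h$. This gap comes from the time discretization together with the feedback form of the hedge, and it disappears when the hedge has memory. Our constants depend on the dimension, and we have not studied whether gradient descent reaches the required loss. We also do not know whether exact minimizers converge faster than $h^{1/4}$.

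\end{document}
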